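# Towards a Simple Count of Effective Parameters in Hardware-Efficient Ansatzes

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational quantum algorithm trains the angles of a parameterized circuit, and angles that can be combined add no expressive power. Wu, Li, Wang, Feng, Ding and Xie showed that the $n$-qubit, $2L$-layer RX-RZ-CX ansatz with alternating entanglement keeps at least $(4n-3)L$ effective parameters. We give a short, self-contained proof that follows one Pauli operator through at most one CX gate. It identifies every pair of parameters that can be combined and so gives the exact count, including a boundary term missing from the original statement. We also recover their extension to other rotation axes and their quadratic bound for the RX-CX ansatz.

## 1 Introduction

Variational quantum algorithms (VQAs) minimize a cost function over the parameters of a quantum circuit called the ansatz [1]. A hardware-efficient ansatz (HEA) alternates single-qubit rotations with fixed two-qubit gates [2]. Since the two-qubit gates are costly, one wants to know how many useful parameters they support.

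Wu et al. [3] measure this by the number of *effective parameters*, those that remain after parameter combination. Their main result, Theorem 3.1, concerns the RX-RZ-CX ansatz with alternating entanglement. Their appendix states it as $w_{xz}\ge(4n-3)L$. Their main text prints an equality, which holds only up to a boundary term (see Section 5).

The argument in [3] starts from a different ansatz, the one with linear entanglement. It fixes half of the angles at $\pi/2$, expands those gates into sums, and asserts that both $\theta_i+\theta_j$ and $\theta_i-\theta_j$ occur in the product. It does not check that these terms survive the CX gates and the summation, and it reads the constant 3 from a figure.

In this paper, we avoid the expansion by means of two observations. **First**, two parameters can be combined only if the gates between them carry one generator to the other for all values of their angles. **Second**, a CX gate either fixes a generator or spreads it over two qubits, and in the latter case the next rotations stop it. Hence the only possible combinations are two RZ gates around a control and two RX gates around a target, and these can be counted by inspection.

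This paper contributes the following:

1. A complete elementary proof of the main theorem of [3], with the exact value of $w_{xz}$ (Appendices A.2 and A.3).
2. The extension to the RY-CX, RX-RY-CX and RY-RZ-CX ansatzes by the same argument.
3. A short proof of the bound $\lfloor(3n^2+1)/4\rfloor$ for the RX-CX ansatz, which takes up most of the appendix of [3]. The main theorem does not depend on it.

### 1.1 Related Work

Following Pauli operators through CX gates is standard [4]. Zhang and Chen [5] and Kissinger and van de Wetering [6] reduce circuits by merging rotations that have the same transported generator and no anticommuting rotation between them. Van de Wetering et al. [7] and Vandaele et al. [8] proved that such merging is optimal, in their respective models, for Clifford circuits with non-repeated parameters. These are the closest works to ours, and the idea that an anticommuting rotation obstructs a merge comes from this line of research. Our Lemma 3.1 is a local version of their criterion. We prove it directly, without the ZX-calculus or a general optimality theorem.

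For circuits with one rotation axis, Yeung [9, Section 3.3] obtained the bound $2n^2$ from the fact that an invertible triangular matrix over $\mathbb F_2$ has order a power of two. Our proof of Proposition 3.1 applies this idea qubit by qubit to reach the constant of [3]. Nguyen et al. [10] also exploit the commuting structure of RX-CX circuits.

Another line of work measures an ansatz by dimension or rank [11, 12, 13]. In particular, the loss of directions on the end qubits of a brickwork circuit is noted in [13]. We compare the two measures in Section 5.

## 2 Preliminary

### 2.1 Quantum Computation Basics

The qubits are $0,\dots,n-1$, with $n\ge2$. A *rotation* is a gate $R_P(\theta)=e^{-i\theta P/2}$ whose *generator* $P$ is one of the Pauli operators $X_q,Y_q,Z_q$. These are the RX, RY and RZ gates on qubit $q$. Every rotation has its own parameter. We say that an operator commutes with a rotation if it commutes with the generator.

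A *Pauli string* is a tensor product of Pauli matrices and identities. Any two Pauli strings commute or anticommute. Conjugation by the gate $\mathrm{CX}(c,t)$, with control $c$ and target $t$, acts by

$$
\begin{aligned}
Z_c&\mapsto Z_c, & X_c&\mapsto X_cX_t, & Y_c&\mapsto Y_cX_t,\\
X_t&\mapsto X_t, & Y_t&\mapsto Z_cY_t, & Z_t&\mapsto Z_cZ_t.
\end{aligned}\tag{1}
$$

### 2.2 Ansatz Architecture and Effective Parameters

One layer of the RX-RZ-CX ansatz applies RX and then RZ to every qubit, followed by an entanglement layer. The other ansatzes are named in the same way. A *linear* entanglement layer applies $\mathrm{CX}(q+1,q)$ once for each $0\le q\le n-2$. With *alternating* entanglement, layers $1,3,5,\dots$ use only the even $q$, and layers $2,4,6,\dots$ use only the odd $q$.

Parameters are removed in [3] by two operations. That paper describes them informally, and we make them precise as follows.

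**Fusion.** A *run* is a maximal sequence of rotations on one qubit that is not interrupted by a CX gate on that qubit. A run of more than three rotations is replaced by one generic single-qubit gate u3. Up to a global phase, this is the standard gate $\mathrm{RZ}(\phi)\mathrm{RY}(\theta)\mathrm{RZ}(\lambda)$ [14], and we treat it as these three rotations.

**Combination.** Two parameters $\alpha,\beta$ *can be combined* if the circuit unitary $U$ depends on them only through $\alpha+\varepsilon\beta$, for a fixed sign $\varepsilon$. Equivalently, $\partial_\alpha U=\varepsilon\,\partial_\beta U$ everywhere. This is an equivalence relation, and each class acts as a single parameter.

The *number of effective parameters* is the number of classes after fusion.

Write $U=A\,R_{P'}(\beta)\,W\,R_P(\alpha)\,B$, where $W$ consists of the gates between the two rotations. The equation $\partial_\alpha U=\varepsilon\,\partial_\beta U$ then reads $WP=\varepsilon P'W$. So $\alpha$ and $\beta$ can be combined exactly when, for a fixed sign $\varepsilon$,

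$$
WPW^\dagger=\varepsilon P'\quad\text{for all values of the angles in }W.\tag{2}
$$

## 3 HEA Effective Parameter Analysis

We begin with one rotation axis, where parameters combine over long distances. We then show that a second axis makes combination local, and derive the main theorem.

### 3.1 The RX-CX Ansatz

**Proposition 3.1** (Propositions 3.2 and 3.3 of [3]). *Consider an $n$-qubit RX-CX ansatz of any depth with linear entanglement, whose CX gates are applied in any fixed order. Its number of effective parameters satisfies $K\le\lfloor(3n^2+1)/4\rfloor$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Combination Across a CX Gate

**Lemma 3.1** (Combination is local). *Suppose that, on each qubit, any two CX gates are separated by rotations about two different axes. In the notation of (2), $\alpha$ and $\beta$ can be combined if and only if $P=P'$ and $P$ commutes with every gate of $W$.*

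*Proof.* See Appendix A.2. ∎

The lemma lets us count effective parameters on each qubit separately.

### 3.3 The RX-RZ-CX Ansatz

**Theorem 3.1** (Effective parameters under alternating entanglement). *For all $n\ge2$ and $L\ge1$, the $n$-qubit, $2L$-layer RX-RZ-CX ansatz with alternating entanglement has $w_{xz}\ge(4n-3)L$ effective parameters. More precisely,*

$$
w_{xz}=(4n-3)L+\begin{cases}3,&n\text{ even},\\2,&n\text{ odd}.\end{cases}
$$

*Proof.* See Appendix A.3. ∎

Thus each further pair of layers adds exactly $4n-3$ effective parameters. Of the three that are lost, two go to fusion on the end qubits and one to a combination across a control.

**Corollary 3.1** (Corollary 3.2 of [3], in its appendix form). *With $n$ qubits, $2L$ layers and alternating entanglement, the RX-RY-CX, RY-RZ-CX and RY-CX ansatzes satisfy, respectively,*

$$
w_{xy}\ge(4n-3)L,\qquad w_{yz}\ge(4n-3)L,\qquad w_y\ge2(n-1)L.
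$$

*These bounds and the bound on $w_{xz}$ remain valid if the two rotations in a layer are swapped, all CX gates are reversed, or a closing rotation layer is appended.*

*Proof.* See Appendix A.4. ∎

## 4 Evaluation

We illustrate the count by hand for $n=4$ and $L=2$. Table 1 lists the gates on each qubit in time order. A letter is a rotation axis, $\bullet$ is a control, and $\oplus$ is a target.

**Table 1.** Parameter count for four qubits and four layers.

| Qubit | Gates after fusion | Original | After fusion | Effective |
|---|---|---|---|---|
| 0 | $XZ\oplus ZYZ\oplus XZ$ | 8 | 7 | 7 |
| 1 | $XZ\bullet XZ\oplus XZ\bullet XZ\,\oplus$ | 8 | 8 | 8 |
| 2 | $XZ\oplus XZ\bullet XZ\oplus XZ\,\bullet$ | 8 | 8 | 8 |
| 3 | $XZ\bullet ZYZ\bullet XZ$ | 8 | 7 | 6 |

The only combination is $Z\bullet Z$ on qubit 3. The total is $29=13\cdot2+3$, as Theorem 3.1 predicts.

## 5 Discussion

**The boundary term:** The literal equality $w_{xz}=(4n-3)L$ cannot be restored by another counting convention. For $n=2$ and $L=1$ it would give five parameters. At zero angles, however, the operators $U^\dagger\partial_jU$ include nonzero multiples of $X_0,X_1,Z_0,Z_1,X_0X_1$ and $Z_0Z_1$, by (1). This circuit family therefore has dimension at least six.

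**Combination and dimension:** As in [3], the theorem counts parameters with respect to combination. It does not bound dimension from below, since dimension never exceeds $4^n-1$. The constant 3 also relies on u3 being the standard gate. Rewriting the u3 gates on qubit 0 with axes $XZX$ would remove one more parameter per pair of layers. This gives the familiar rate of four parameters per CX gate [11].

**Nonlinear combination:** Nothing changes if we allow $U$ to depend on $\alpha,\beta$ through any single smooth function, up to a smooth global phase. At each point, some nontrivial real combination of $WPW^\dagger$ and $P'$ is then scalar. Both operators are traceless and square to $I$, so $WPW^\dagger=\pm P'$. The sign is constant by continuity, and we are back at (2).

## 6 Conclusion

When two rotation axes separate consecutive CX gates, parameters combine only by commuting through a single CX gate. This reduces the main theorem of [3] to a count on the two end qubits, and accounts for each of the three parameters lost per pair of layers.

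## References

[1] M. Cerezo et al. Variational quantum algorithms. *Nature Reviews Physics* 3, 625–644, 2021.

[2] A. Kandala et al. Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets. *Nature* 549, 242–246, 2017.

[3] A. Wu, G. Li, Y. Wang, B. Feng, Y. Ding and Y. Xie. Towards efficient ansatz architecture for variational quantum algorithms. arXiv:2111.13730, 2021.

[4] D. Gottesman. The Heisenberg representation of quantum computers. arXiv:quant-ph/9807006, 1998.

[5] F. Zhang and J. Chen. Optimizing T gates in Clifford+T circuit as π/4 rotations around Paulis. arXiv:1903.12456, 2019.

[6] A. Kissinger and J. van de Wetering. Reducing the number of non-Clifford gates in quantum circuits. *Physical Review A* 102, 022406, 2020.

[7] J. van de Wetering, R. Yeung, T. Laakkonen and A. Kissinger. Optimal compilation of parametrised quantum circuits. arXiv:2401.12877, 2024.

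[8] V. Vandaele, S. Perdrix and C. Vuillot. Optimal number of parametrized rotations and Hadamard gates in parametrized Clifford circuits with non-repeated parameters. arXiv:2407.07846, 2024.

[9] R. Yeung. Diagrammatic design and study of ansätze for quantum machine learning. MSc thesis, University of Oxford. arXiv:2011.11073, 2020.

[10] V. Nguyen, T. Dao, H. Ta, N. Ho and T. Q. Dam. Conservation laws in parameterized quantum circuits: complete characterizations and rank separation. arXiv:2612.38417, 2026.

[11] V. V. Shende, I. L. Markov and S. S. Bullock. Minimal universal two-qubit controlled-NOT-based circuits. *Physical Review A* 69, 062321, 2004.

[12] L. Funcke, T. Hartung, K. Jansen, S. Kühn and P. Stornati. Dimensional expressivity analysis of parametric quantum circuits. *Quantum* 5, 422, 2021.

[13] M. Seksaria, A. Desu and A. Prabhakar. Data informed ansatz selection for variational quantum circuits. arXiv:2611.05079, 2026.

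[14] A. W. Cross, L. S. Bishop, J. A. Smolin and J. M. Gambetta. Open quantum assembly language. arXiv:1707.03429, 2017.

## Appendix A: Proofs for Section 3

### A.1 Proposition 3.1: The RX-CX Ansatz

*Proof.* No fusion occurs in this ansatz. For $v\in\mathbb F_2^n$, put $X^v=\prod_qX_q^{v_q}$. These strings commute with every RX gate. By (1), an entanglement layer conjugates $X^v$ to $X^{(I+N)v}$, where $Ne_q\in\operatorname{span}(e_0,\dots,e_{q-1})$ because each target has a smaller index than its control. Hence $N^{q+1}e_q=0$.

Let $m_q$ be the least power of two exceeding $q$. Over $\mathbb F_2$,

$$
(I+N)^{m_q}e_q=(I+N^{m_q})e_q=e_q.
$$

By (2), parameters on qubit $q$ that are $m_q$ layers apart can be combined. Thus $K\le\sum_qm_q$.

Put $M=m_{n-1}$. Then $M-m_q$ is the sum of the powers of two $p$ with $q<p<M$. Each power of two $p<M$ occurs for exactly $p$ values of $q$, so $\sum_q(M-m_q)=(M^2-1)/3$. Therefore

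$$
K\le nM-\frac{M^2-1}{3}=\frac{3n^2}{4}+\frac13-\frac13\Big(M-\frac{3n}{2}\Big)^2.
$$

The integer $4K$ is at most $3n^2+\frac43$, and hence at most $3n^2+1$. ∎

### A.2 Lemma 3.1: Combination Is Local

*Proof.* The stated condition clearly implies (2). Conversely, assume (2), and conjugate $P$ by the gates of $W$ one at a time. The operator never arrives at a rotation whose generator anticommutes with it: changing that angle from $0$ to $\pi$ would flip the sign of $WPW^\dagger$.

Suppose that some gate of $W$ does not commute with $P$, and let $G$ be the first. By the observation just made, $G$ is a CX gate. By (1), it turns $P$ into a Pauli string $Q$ that acts nontrivially on exactly the two qubits of $G$.

Since $Q\ne\pm P'$, there is a first later gate $G'$ of $W$ that does not commute with $Q$. It too must be a CX gate, and it shares a qubit with $G$. Between $G$ and $G'$, this qubit carries rotations about two different axes. The string $Q$ cannot commute with both, which contradicts the choice of $G'$.

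So $P$ commutes with every gate of $W$, and (2) gives $P=P'$. ∎

### A.3 Theorem 3.1: The RX-RZ-CX Ansatz

*Proof.* The ansatz starts with $4nL$ parameters. An inner qubit meets a CX gate in every layer, so all its runs are $XZ$. An end qubit meets a CX gate in every second layer, and each of its runs $XZXZ$ fuses to $ZYZ$. In the notation of Table 1, the end qubits become

$$
\begin{array}{ll}
\text{qubit }0: & XZ\oplus(ZYZ\,\oplus)^{L-1}\,XZ,\\
\text{qubit }n-1,\ n\text{ even}: & XZ\bullet(ZYZ\,\bullet)^{L-1}\,XZ,\\
\text{qubit }n-1,\ n\text{ odd}: & (ZYZ\,\bullet)^{L}.
\end{array}
$$

Fusion removes one parameter for each $ZYZ$. That is $2L-2$ parameters for even $n$ and $2L-1$ for odd $n$.

Every run contains two different axes, so Lemma 3.1 applies. Neighbouring axes within a run differ. Hence two rotations can be combined exactly when one ends a run, the other starts the next run on that qubit, and they have a common generator that commutes with the CX gate in between. By (1), the possible patterns are $Z\bullet Z$ and $X\oplus X$.

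No run ends in $X$, so the second pattern is absent. The first requires a run $ZYZ$ directly after a control. This happens only on qubit $n-1$, where it gives $L-1$ disjoint pairs. Therefore $w_{xz}=4nL-(3L-3)$ for even $n$, and $w_{xz}=4nL-(3L-2)$ for odd $n$. ∎

### A.4 Corollary 3.1: Other Rotation Axes

*Proof.* First suppose that each layer uses two different axes $S,T$, in this order. This covers the two-axis ansatzes and all their listed variants. There are at most $L$ fusions on each end qubit and none elsewhere. Afterwards every run is $ST$ or $ZYZ$, so, as in A.3, only the patterns $X\oplus X$ and $Z\bullet Z$ combine.

Since $S\ne T$, either pattern must involve a run $ZYZ$. This excludes $X\oplus X$, and confines $Z\bullet Z$ to the one end qubit that acts as a control. That qubit has $L$ CX gates. So at most $3L$ parameters are lost from at least $4nL$.

Now consider the RY-CX ansatz, with its gates ordered layer by layer. No fusion occurs. The proof in A.2 uses the two-axis hypothesis only to find a rotation between $G$ and $G'$ that does not commute with $Q$. Such a rotation exists here too. Indeed, $Q$ is $Y_cX_t$ or $Z_cY_t$, and a full RY layer separates any two CX gates that share a qubit. So the conclusion of Lemma 3.1 holds.

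By (1), $Y_q$ commutes with no CX gate on qubit $q$, so the classes are exactly the runs. Every run has length one, except for at most $L$ runs of length two on each end qubit. Hence $w_y\ge2nL-2L$. ∎
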